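\documentclass[times,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Lq}{\mathcal{L}_q}
\newcommand{\Lt}{\widetilde{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sep}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Stability of Coupled Encoder--Prototype Training\\
without Time-Scale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Cirrincione and Kumar on the DDCL-Attention layer
asserts that, when the encoder learns much more slowly than the prototypes,
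the joint gradient flow has an exponentially stable equilibrium with
distinct prototypes. Their argument uses singular perturbation theory.
\textbf{The statement is false as printed}, so it cannot be proved verbatim.
Examples with two samples and two prototypes satisfy all its hypotheses
while existence, stability or separation fails.

This paper gives the exact corrected statement and a short elementary proof.
An equilibrium on a stable prototype branch is exponentially stable if and
only if the effective encoder loss grows quadratically there. The criterion
holds for \emph{every} ratio of learning rates. Apart from the textbook
description of stable points of a gradient flow, which is proved here too,
the argument consists of one inequality.

The whole printed conclusion, including existence and separation, is then
recovered from smoothness alone when an arbitrarily weak quadratic penalty
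with a generic centre is added to the loss.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A prototype layer represents each embedding by its soft assignments to a
small bank of learned vectors. A natural training loss is the expected
squared distance under these assignments. It appears in Deep
$k$-Means~\cite{Fard}, in Equilibrium $K$-Means~\cite{He} and in Deep Dual
Competitive Learning (DDCL)~\cite{DDCL}, whose global stability analysis
keeps the encoder frozen.

Cirrincione and Kumar~\cite{CK} let the encoder and the prototypes move
together. Their Theorem~1 claims a stable equilibrium with distinct
prototypes whenever the ratio $\varepsilon$ of the two learning rates is
small, and is argued through Tikhonov's reduction to a fast and a slow
system. Smallness conditions on learning rate ratios also occur in the
related work~\cite{INCRT}.

That reduction is designed for arbitrary vector fields. Here both groups of
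variables descend the same function, so a change of learning rates is only
a linear change of coordinates. Stability is then a property of the loss
near one point. This observation shortens the proof, and it also shows that
the hypotheses of~\cite{CK} are insufficient.

The contributions are as follows.
\begin{enumerate}[leftmargin=1.8em]
\item \textbf{Corrected stability theorem} (Section~\ref{sec:main}):
a necessary and sufficient condition, valid for all $\varepsilon>0$.
The proof needs no singular perturbation theorem, implicit function theorem
or Schur complement.
\item \textbf{Existence and separation} (Section~\ref{sec:anchor}):
the complete conclusion claimed in~\cite{CK}, for every twice continuously
differentiable encoder, after an arbitrarily weak regularisation.
\item \textbf{Decay rate} (Section~\ref{sec:rate}):
two-sided bounds that agree to leading order as $\varepsilon\to0$.
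\item \textbf{Counterexamples} (Section~\ref{sec:counter}):
three encoders for which the printed statement fails. They show that
neither hypothesis added in the correction can be dropped.
\end{enumerate}

Section~\ref{sec:background} states the claim under study, and
Section~\ref{sec:theory} proves the positive results.
Sections~\ref{sec:connections} and~\ref{sec:comparison} relate them to the
slow system and to earlier arguments. Section~\ref{sec:counter} contains the
counterexamples, and Sections~\ref{sec:discussion}
and~\ref{sec:conclusions} assess the outcome. No result of~\cite{CK}
or~\cite{DDCL} is used.

\section{Background}
\label{sec:background}

\subsection{The loss and the coupled flow}

An encoder with parameters $\theta\in\R^d$ produces embeddings
$z_n=f_\theta(x_n)\in\R^m$, $1\le n\le N$. For prototypes
$P=(p_1,\dots,p_K)$, $K\ge2$, and a temperature $T>0$, put
\begin{equation}
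\Lq(\theta,P)=\sum_{n,k}q_{nk}\norm{z_n-p_k}^2,\qquad
q_{nk}=\frac{e^{-\norm{z_n-p_k}^2/T}}{\sum_j e^{-\norm{z_n-p_j}^2/T}}.
\end{equation}
The bank $P$ is \emph{separated} if
$\Sep(P)=\min_{j\ne k}\norm{p_j-p_k}^2>0$.
Write $w=(\theta,P)$. The \emph{coupled flow} of a loss $E$ with learning
rates $\eta_\theta,\eta_P>0$ is
\begin{equation}
\dot w=-D\nabla E(w),\qquad D=\diag(\eta_\theta I,\eta_P I),\qquad
\varepsilon=\eta_\theta/\eta_P.
\label{eq:flow}
\end{equation}
The flow of~\cite{CK} is the case $E=\Lq$. In general $E$ may be any
function on an open set.

\begin{definition}
An equilibrium $w^*$ is \emph{locally exponentially stable} (LES) if there
are $M,\alpha>0$ such that every solution starting close enough to $w^*$
exists for all $t\ge0$ and satisfies
$\norm{w(t)-w^*}\le Me^{-\alpha t}\norm{w(0)-w^*}$.
A function $G$ \emph{grows quadratically} at $w^*$ if, for some $\beta>0$,
$G(w)\ge G(w^*)+\beta\norm{w-w^*}^2$ near $w^*$.
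\end{definition}

\subsection{The time-scale separation claim}
\label{sec:claim}

The hypotheses of~\cite{CK} are the following, with $E=\Lq$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item $E$ is of class $C^2$.
\item For frozen $\theta$, the flow $\dot P=-\eta_P\nabla_PE(\theta,P)$
converges to $P^*(\theta)$ at an exponential rate $\mu_P>0$.
\item The effective loss $\Lt(\theta)=E(\theta,P^*(\theta))$ satisfies
$\|\nabla^2\Lt\|\le L$.
\item $\varepsilon<\mu_P/L$.
\end{enumerate}

\begin{claim}[{\cite[Theorem~1]{CK}}]
Under \textup{(i)--(iv)} and for small enough $\varepsilon$, the coupled
flow of $\Lq$ has an LES equilibrium $(\theta^*,P^*)$ with $P^*$ separated.
\end{claim}

In~\cite{CK} the last property is written $P^*\in\mathcal A$, where
$\mathcal A$ is a set of separated stationary banks. Hypothesis~(ii) is
read as is usual in singular perturbation theory: for $\theta$ in an open
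set, $P^*(\theta)$ is an LES equilibrium of the frozen flow and depends
continuously on~$\theta$.

\begin{remark}
Reading~(ii) as convergence from \emph{every} separated bank would make it
incompatible with the conclusion. A separated equilibrium and its image
under an exchange of two prototypes are different constant solutions of the
frozen flow, so they cannot have the same limit.
\end{remark}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Stable points of a gradient flow}

The first statement is classical (see~\cite[Chapter~4]{Khalil} for stability
by linearisation). Its proof is included so that the whole argument is
visible.

\begin{lemma}
\label{lem:gradient}
Let $G$ be $C^2$ near $w^*$ and let $D$ be a constant symmetric positive
definite matrix. The following are equivalent:
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.4em]
\item $w^*$ is an LES equilibrium of $\dot w=-D\nabla G(w)$;
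\item $\nabla G(w^*)=0$ and $H=\nabla^2G(w^*)\succ0$;
\item $G$ grows quadratically at $w^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taylor's formula gives (2)$\Leftrightarrow$(3). The substitution
$w=w^*+D^{1/2}\xi$ preserves all three properties and turns the equation
into the ordinary gradient flow of $\xi\mapsto G(w^*+D^{1/2}\xi)$.
So assume $D=I$ and $w^*=0$.

Suppose (2) holds, with $H\succeq\delta I$ and $\delta>0$. Since
$\nabla G(w)=Hw+o(\norm w)$, on a small ball about $0$ one has
\[
\frac{d}{dt}\norm w^2=-2\langle w,\nabla G(w)\rangle\le-\delta\norm w^2 .
\]
Solutions therefore stay in the ball and decay exponentially, which is~(1).

Suppose (1) holds. Then $\nabla G(0)=0$, and by the variational equation the
map $w(0)\mapsto w(t)$ has derivative $e^{-tH}$ at $0$. Hence
$\|e^{-tH}\|\le Me^{-\alpha t}$ for all $t\ge0$, so every eigenvalue of $H$
is at least~$\alpha$.
\end{proof}

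\subsection{The corrected stability theorem}
\label{sec:main}

\begin{theorem}[Stability for all learning rates]
\label{thm:main}
Assume \textup{(i)} and \textup{(ii)}, fix any $\eta_\theta,\eta_P>0$, and
let $w^*=(\theta^*,P^*(\theta^*))$. Then $w^*$ is an LES equilibrium
of~\eqref{eq:flow} if and only if
\begin{enumerate}[label=\textup{(\roman*)},start=5,leftmargin=2.4em]
\item $\Lt$ grows quadratically at $\theta^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (v). By (ii) and Lemma~\ref{lem:gradient}, $P^*(\theta)$ is a critical
point of $E(\theta,\cdot)$, and $C=\nabla_P^2E(w^*)\succ0$. By continuity,
for all $\theta$ near $\theta^*$ the function $E(\theta,\cdot)$ is convex on
a fixed ball about $P^*(\theta^*)$, and this ball contains $P^*(\theta)$.
A critical point of a convex function minimises it. Thus, near $w^*$,
\begin{equation}
\boxed{\;E(\theta,P)\;\ge\;\Lt(\theta)\;\ge\;
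E(w^*)+\beta\norm{\theta-\theta^*}^2.\;}
\label{eq:key}
\end{equation}
So $E-\beta\norm{\theta-\theta^*}^2$ has a local minimum at $w^*$.
Consequently $\nabla E(w^*)=0$, and the Hessian form $h$ of $E$ at $w^*$
satisfies $h(u,v)\ge2\beta\norm u^2$, where $u$ is the encoder component and
$v$ the prototype component. This is positive when $u\ne0$. When $u=0$ and
$v\ne0$, one has $h(0,v)=v^\top Cv>0$. By Lemma~\ref{lem:gradient}, $w^*$ is
LES.

Conversely, if $w^*$ is LES, the lemma gives
$E(w)\ge E(w^*)+\beta\norm{w-w^*}^2$ near $w^*$. Taking
$w=(\theta,P^*(\theta))$ yields~(v).
\end{proof}

When $\Lt$ is twice differentiable, as (iii) presupposes, condition~(v) says
that $\nabla\Lt(\theta^*)=0$ and $\nabla^2\Lt(\theta^*)\succ0$. What is
needed is therefore a lower bound on the Hessian at a critical point,
whereas (iii) is an upper bound.

\begin{corollary}[Exact form of the Claim]
\label{cor:exact}
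Assume \textup{(i)} and \textup{(ii)}. The conclusion of the Claim holds at
$(\theta^*,P^*(\theta^*))$ if and only if \textup{(v)} holds and
\begin{enumerate}[label=\textup{(\roman*)},start=6,leftmargin=2.4em]
\item the frozen equilibrium $P^*(\theta^*)$ is separated.
\end{enumerate}
It then holds for every $\varepsilon>0$, without \textup{(iii)} or
\textup{(iv)}.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}. Neither (v) nor (vi) involves the learning
rates.
\end{proof}

\begin{remark}
\label{rem:sep}
Condition~(vi) is an assumption, and Proposition~\ref{prop:collapse} shows
that it does not follow from (i)--(v). A sufficient condition for $E=\Lq$ is
\[
\Lt(\theta^*)<\inf_{c_1,\dots,c_{K-1}\in\R^m}\ \sum_n\min_k
\norm{f_{\theta^*}(x_n)-c_k}^2 .
\]
Indeed, $\Lq\ge\sum_n\min_k\norm{z_n-p_k}^2$, and a bank that is not
separated has at most $K-1$ distinct members.
\end{remark}

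\subsection{Existence and separation under a weak anchor}
\label{sec:anchor}

Instead of adding hypotheses, one may add a small term to the loss.
Smoothness alone then suffices.

\begin{theorem}[Anchored loss]
\label{thm:anchor}
Let $\Lq$ be $C^2$ on $\R^{d+mK}$ and let $\gamma>0$. For Lebesgue-almost
every anchor $\bar w=(\bar\theta,\bar P)$, the loss
\[
E(w)=\Lq(w)+\tfrac\gamma2\norm{w-\bar w}^2
\]
attains its minimum, and each of its local minimisers has separated
prototypes and is an LES equilibrium of~\eqref{eq:flow} for all
$\eta_\theta,\eta_P>0$.
\end{theorem}

\begin{proof}
Put $\Phi(w)=w+\gamma^{-1}\nabla\Lq(w)$. Then
$\nabla E=\gamma(\Phi-\bar w)$ and $\nabla^2E=\gamma\Phi'$. The critical
values of the $C^1$ map $\Phi$ form a null set; this is the elementary case
of Sard's theorem, proved in~\ref{app:sard}. So for almost every $\bar w$,
the bank $\bar P$ is separated and $\Phi'$ is invertible at every solution
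of $\Phi(w)=\bar w$. Fix such an anchor.

\emph{Existence.} Since $\Lq\ge0$, the function $E$ tends to infinity with
$\norm w$ and attains its minimum.

\emph{Stability.} At a local minimiser, $\Phi(w)=\bar w$. There
$\nabla^2E$ is positive semidefinite and invertible, so
Lemma~\ref{lem:gradient} applies.

\emph{Separation.} Exchanging $p_j$ and $p_k$ leaves $\Lq$ unchanged. Hence
$p_j=p_k$ implies $\nabla_{p_j}\Lq=\nabla_{p_k}\Lq$. The equation
$\Phi(w)=\bar w$ would then give $\bar p_j=\bar p_k$, which is excluded for
$j\ne k$.
\end{proof}

\section{Theoretical Connections}
\label{sec:connections}

\subsection{The slow system and the decay rate}
\label{sec:rate}

The derivative of $P^*(\theta)$ was not needed above, but it is useful for
estimating the rate. Assume (i) and (ii), and write
\[
H=\nabla^2E(w^*)=\begin{pmatrix}A&B\\B^\top&C\end{pmatrix},\qquad
R=-C^{-1}B^\top .
\]
The implicit function theorem, applied to $\nabla_PE=0$, shows that the
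continuous branch $P^*$ is $C^1$, with derivative $R$ at $\theta^*$. Hence
$\nabla\Lt(\theta)=\nabla_\theta E(\theta,P^*(\theta))$, the function $\Lt$
is $C^2$, and $\nabla^2\Lt(\theta^*)=A-BC^{-1}B^\top$. These formulas are
standard in variable projection~\cite{vLMB}. By Lemma~\ref{lem:gradient},
condition~(v) therefore means exactly that $\theta^*$ is an LES equilibrium
of the slow system $\dot\theta=-\eta_\theta\nabla\Lt(\theta)$.

\begin{proposition}[Decay rate]
\label{prop:rate}
Assume \textup{(i)}, \textup{(ii)} and \textup{(v)}. Let $\sigma$ and
$\kappa$ be the least eigenvalues of $\nabla^2\Lt(\theta^*)$ and $C$. The
decay rate $\rho=\lambda_{\min}(D^{1/2}HD^{1/2})$ of the linearised coupled
flow satisfies
\[
\frac{\eta_\theta\sigma}{1+\varepsilon\,(\norm R^2+\sigma/\kappa)}
\;\le\;\rho\;\le\;\eta_\theta\sigma .
\]
\end{proposition}

\begin{proof}
The number $\eta_\theta/\rho$ is the maximum of
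$(\norm u^2+\varepsilon\norm v^2)/h(u,v)$ over $(u,v)\ne0$. Completing the
square gives
\[
h(u,v)=u^\top\nabla^2\Lt(\theta^*)u+(v-Ru)^\top C(v-Ru).
\]
Choosing an eigenvector $u$ for $\sigma$ and $v=Ru$ shows that
$\eta_\theta/\rho\ge1/\sigma$. For the other bound, $\norm u^2\le h/\sigma$,
and the Cauchy--Schwarz inequality gives
\[
\norm v^2\le\bigl(\norm R\norm u+\norm{v-Ru}\bigr)^2
\le\bigl(\norm R^2/\sigma+1/\kappa\bigr)\,h(u,v).\qedhere
\]
\end{proof}

\subsection{Repulsive and stop-gradient variants}

Theorem~\ref{thm:main} allows any $C^2$ loss, so it covers two other flows
considered in~\cite{CK}. The first descends
\[
\W=\Lq+\frac\lambda2\sum_{j\ne k}\norm{p_j-p_k}^{-2},\qquad\lambda>0 .
\]
Its domain consists of separated banks, so (vi) is automatic. The second
treats the $q_{nk}$ as constants when differentiating $\Lq$. By direct
differentiation, this is the flow~\eqref{eq:flow} of the deterministic
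annealing free energy~\cite{Rose},
\[
F=-T\sum_n\log\sum_k e^{-\norm{z_n-p_k}^2/T}.
\]
The function $F$ is symmetric in the prototypes and at least $-NT\log K$, so
the proof of Theorem~\ref{thm:anchor} applies to it as well.

\section{Comparison with Related Arguments}
\label{sec:comparison}

\paragraph{Singular perturbation}
The standard exponential stability theorem for singularly perturbed
systems~\cite[Theorem~11.4]{Khalil} \emph{assumes} that the slow system has
an exponentially stable equilibrium, which is~(v). It combines Lyapunov
functions for the two subsystems and reaches a conclusion for small
$\varepsilon$. Theorem~\ref{thm:main} thus contains the stability conclusion
that a correct use of that theorem would give here, and extends it to all
$\varepsilon$. The argument in~\cite[Appendix~A]{CK} has two gaps that
cannot be filled. It infers contraction of the reduced flow from the upper
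bound~(iii). It also takes separation from a statement about a regularised
loss, although the flow in question descends~$\Lq$.

\paragraph{Block matrix arguments}
The closest earlier results are those of Chasnov et al.~\cite{Chasnov} on
potential games. Their Remark~3 characterises stability by a Schur
complement, and their Theorem~4 gives a sufficient condition for stability
at every learning rate ratio. Independence of the ratio is therefore not a
new phenomenon. Theorem~\ref{thm:main} can also be assembled from
Lemma~\ref{lem:gradient}, the Schur complement criterion and the variable
projection formulas of Section~\ref{sec:rate}. That is the shortest route
known to me from existing results. Inequality~\eqref{eq:key} replaces its
implicit function theorem, its two differentiations of $\Lt$ and its block
elimination. The underlying principle, that minima of a reduced objective
lift to minima of the full one, is familiar in variable
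projection~\cite[Remark~2.1]{vLMB}.

\paragraph{Generic regularisation}
The stability step of Theorem~\ref{thm:anchor} is Morse's device of making
critical points nondegenerate by a generic linear term~\cite{Milnor}.
For uses of generic regularisers in optimisation and learning,
see~\cite{Ubl,Bottman}. Ziyin, Xu and Chuang~\cite{Ziyin} combine weight
decay with a random shift to remove symmetries and avoid collapse. That
distinct anchors force distinct neurons at a stationary point is observed
in~\cite[Appendix~C.7]{Anchors}. Theorem~\ref{thm:anchor} applies these
ideas to prototypes.

\paragraph{Deterministic annealing}
For the free energy $F$, stability of the collapsed bank above a critical
temperature goes back to Rose, Gurewitz and Fox~\cite{Rose}; see
also~\cite[Proposition~9]{Felix}. Proposition~\ref{prop:collapse} uses the
same effect for $\Lq$, and in addition rules out every other LES equilibrium
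of the coupled flow.

\section{Counterexamples}
\label{sec:counter}

\subsection{Overview and common setup}

All three examples have $d=m=1$, $N=K=2$, $T=2$ and inputs $x_1=1$,
$x_2=-1$. The encoders are smooth, so (i) holds. Hypotheses (ii) and (iii)
will hold for all $\theta\in\R$ with uniform constants, so (iv) holds for
all small $\varepsilon$. Table~\ref{tab:counter} lists the outcomes.

\begin{table}[htbp]
\centering\small
\caption{Encoders satisfying (i)--(iv) for which the Claim fails.}
\label{tab:counter}
\begin{tabular}{lccl}
\toprule
$f_\theta(x)$ & (v) & (vi) & Coupled flow, for every $\varepsilon>0$\\
\midrule
$x+\theta$ & no & yes & no equilibrium is LES\\
$\frac12\tanh(\theta x)$ & yes & no & the only LES equilibrium is collapsed\\
$\frac14(1+\tanh\theta)\,x$ & no & no & there is no equilibrium\\
\bottomrule
\end{tabular}
\end{table}

Write $z_{1,2}=b\pm a$ and $p_{1,2}=b+c\pm s$, and let $y_1=a-c$,
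$y_2=-a-c$. The squared distances from $z_n$ to the two prototypes are
$(y_n\mp s)^2$, so $q_{n1}-q_{n2}=\tanh(sy_n)$. Therefore
\begin{equation}
\Lq=\sum_{n=1}^2\bigl(y_n^2+s^2-2\phi(sy_n)\bigr),\qquad\phi(u)=u\tanh u,
\label{eq:two}
\end{equation}
where
\[
\phi'(u)=\tanh u+u\sech^2u,\qquad \phi''(u)=2\bigl(1-\phi(u)\bigr)\sech^2u .
\]
The loss is even in $c$. At $c=0$ one thus has
$\partial_c\Lq=\partial_c\partial_s\Lq=0$, and
\begin{equation}
\begin{gathered}
\partial_s\Lq=4s-4a\phi'(as),\\
\partial_c^2\Lq=4-4s^2\phi''(as),\qquad
\partial_s^2\Lq=4-4a^2\phi''(as).
\end{gathered}
\label{eq:derivs}
\end{equation}
The eigenvalues of $\nabla_P^2\Lq$ are half of these two second derivatives.

\subsection{Failure of stability}

\begin{proposition}
\label{prop:bias}
For $f_\theta(x)=x+\theta$, hypotheses \textup{(ii)}, \textup{(iii)} and
\textup{(vi)} hold, but the coupled flow has no LES equilibrium.
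\end{proposition}

\begin{proof}
Here $a=1$ and $b=\theta$. At $c=0$, \eqref{eq:derivs} gives
$\partial_s\Lq=4(\phi(s)-1)\tanh s$. Let $s_*>0$ solve $\phi(s_*)=1$. Then
$\phi''(s_*)=0$, so the separated bank
$P^*(\theta)=(\theta+s_*,\theta-s_*)$ is a critical point of the frozen loss
with Hessian $2I$. This proves (vi) and, by Lemma~\ref{lem:gradient},~(ii).

Adding the same number to $\theta$, $p_1$ and $p_2$ leaves $\Lq$ unchanged.
So the constants in (ii) are independent of $\theta$, and $\Lt$ is constant,
which gives (iii) with $L=1$. For the same reason $\Lq$ grows quadratically
at no point. By Lemma~\ref{lem:gradient}, no equilibrium is LES.
\end{proof}

\begin{remark}
\label{rem:bias}
The last argument applies to \emph{any} encoder with a trainable additive
output bias, on any data. Replacing $\Lq$ by $\W$ does not rescue the Claim
either. In the example this adds $\lambda/(4s^2)$, which is translation
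invariant. The stationarity equation at $c=0$ becomes
$8s^3(\phi(s)-1)\tanh s=\lambda$ and has a root $s>s_*$. There
$\phi''(s)<0$, so the frozen Hessian is again positive definite and the
proof goes through.
\end{remark}

\subsection{Failure of separation and of existence}

\begin{lemma}
\label{lem:small}
Suppose $b=0$, and $|a(\theta)|<\frac12$ and $a'(\theta)\ne0$ for all
$\theta$. Then \textup{(ii)} holds with $P^*(\theta)=(0,0)$, and
$\Lt=2a^2$. Every equilibrium of the coupled flow has $a=0$ and $p_1p_2=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:derivs}, the bank $(0,0)$ is critical for the frozen loss, with
Hessian eigenvalues $2$ and $2-4a^2\ge1$. The estimate in
Lemma~\ref{lem:gradient} is uniform on the compact range $|a|\le\frac12$,
which gives~(ii). The value of $\Lt$ is read off from~\eqref{eq:two}.

Since $a'\ne0$, the variables $(y_1,y_2,s)$ are local coordinates on the
space of $(\theta,P)$. By \eqref{eq:two}, an equilibrium satisfies
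\begin{equation}
y_n=s\,\phi'(sy_n)\quad(n=1,2),\qquad 2s=\sum_n y_n\phi'(sy_n).
\label{eq:crit}
\end{equation}
If $s=0$, then $y_1=y_2=0$ and the assertion holds. Let $s\ne0$. Multiplying
the last equation by $s$ gives $y_1^2+y_2^2=2s^2$, so some $y_n$ is nonzero.
Each nonzero $y_n$ satisfies
\[
s^2\psi(sy_n)=1,\qquad \psi(u)=\frac{\tanh u}{u}+\sech^2u .
\]
The function $\psi$ is strictly decreasing in $|u|$ and less than $2$ for
$u\ne0$. Hence
\[
y_1^2+y_2^2=2s^2>1>4a^2=(y_1-y_2)^2 .
\]
So $y_1$ and $y_2$ are both nonzero and have the same sign. Monotonicity of
$\psi$ forces $y_1=y_2$. Thus $a=0$ and $c^2=s^2$, that is, $p_1p_2=0$.
\end{proof}

\begin{proposition}
\label{prop:collapse}
For $f_\theta(x)=\frac12\tanh(\theta x)$, hypotheses \textup{(ii)} and
\textup{(iii)} hold, and \textup{(v)} holds at $\theta^*=0$. The only LES
equilibrium of the coupled flow is $\theta=p_1=p_2=0$.
\end{proposition}

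\begin{proof}
Lemma~\ref{lem:small} applies with $a=\frac12\tanh\theta$. The function
$\Lt=\frac12\tanh^2\theta$ has bounded second derivative and grows
quadratically at $0$. So the origin is LES by Theorem~\ref{thm:main}.

Any other equilibrium has $\theta=0$ and, up to order, $P=(0,r)$ with
$r\ne0$. Along this line, $\Lq=2r^2/(1+e^{r^2/2})$. The logarithm of this
expression is a strictly concave function of $r^2>0$, so there is no local
minimum at $r\ne0$. By Lemma~\ref{lem:gradient}, such an equilibrium is not
LES.
\end{proof}

\begin{proposition}
\label{prop:none}
For $f_\theta(x)=\frac14(1+\tanh\theta)\,x$, hypotheses \textup{(ii)} and
\textup{(iii)} hold, but the coupled flow has no equilibrium.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:small} applies with $a=\frac14(1+\tanh\theta)$, which never
vanishes. The second derivative of $\Lt=2a^2$ is a polynomial in
$\tanh\theta$ and is therefore bounded.
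\end{proof}

\begin{remark}
Propositions~\ref{prop:collapse} and~\ref{prop:none} also hold for the
stop-gradient flow. Up to a constant, $F$ is~\eqref{eq:two} with
$\phi=\log\cosh$. The collapsed bank has frozen Hessian eigenvalues $2$ and
$2-2a^2$, and $\Lt=2a^2$ up to a constant. For $s\ne0$, \eqref{eq:crit}
would give both $|y_n|<|s|$ and $y_1^2+y_2^2=2s^2$. So every equilibrium has
$s=y_1=y_2=0$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{The results in context}

The corrected hypotheses can be met by the unmodified loss. In the setup of
Section~\ref{sec:counter}, take $f_\theta(x)=x\cos\theta$. Since
$\phi'(s_*)=s_*$, the point $(\theta,c,s)=(0,0,s_*)$ is critical with Hessian
$\diag(4s_*^2-4,\,4,\,4)$. This matrix is positive definite because
$s_*=1/\tanh s_*>1$. The implicit function theorem supplies the branch
in~(ii) near $\theta=0$, and (v) and (vi) hold at $\theta^*=0$.

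By Lemma~\ref{lem:gradient}, the set of LES equilibria does not depend on
$\varepsilon$ at all. The sensitivity to $\varepsilon$ reported in the
experiments of~\cite{CK} therefore cannot come from a change in the local
exponential stability of the flow. It may reflect basins of attraction,
finite step sizes or noise.

\subsection{Limitations}

\textbf{The statement has been changed.}
Corollary~\ref{cor:exact} removes (iii) and (iv) but adds (v) and (vi).
Propositions~\ref{prop:bias} and~\ref{prop:collapse} show that each addition
is needed even in the presence of the other.

\textbf{The anchor changes the loss.}
Theorem~\ref{thm:anchor} gives no lower bound on the separation or on the
decay rate as $\gamma\to0$.

\textbf{The stability is local.}
As in the Claim, it concerns continuous time and a fixed temperature.

\section{Conclusions}
\label{sec:conclusions}

\subsection*{What has been established}

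Theorem~1 of~\cite{CK} does not hold under its stated hypotheses. On a stable
prototype branch, its conclusion holds exactly when the effective loss grows
quadratically and the frozen prototypes are distinct. It then holds for all
learning rates, by Lemma~\ref{lem:gradient} and inequality~\eqref{eq:key}.
With a generic anchor of any positive strength, existence, stability and
separation all follow from smoothness.

\subsection*{Open direction}

For encoders with an output bias, Remark~\ref{rem:bias} shows that no single
equilibrium of the unanchored flow is LES. The natural question there is
which encoders admit an attracting manifold of separated equilibria, and how
its basin depends on~$\varepsilon$.

\appendix
\section{The elementary case of Sard's theorem}
\label{app:sard}

The following standard fact is used only in Theorem~\ref{thm:anchor}.
\emph{If $\Phi:\R^\nu\to\R^\nu$ is $C^1$, then
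$\{\Phi(w):\det\Phi'(w)=0\}$ has Lebesgue measure zero.}

It suffices to treat the points $w$ of one closed unit cube. Divide it into
$\ell^\nu$ cubes of side $1/\ell$. By uniform continuity of $\Phi'$,
\[
\Phi(w')=\Phi(w)+\Phi'(w)(w'-w)+o(1/\ell)
\]
uniformly over pairs $w,w'$ in the same small cube. If $\Phi'(w)$ is
singular, the image of that cube lies within $O(1/\ell)$ of $\Phi(w)$ and
within $o(1/\ell)$ of a hyperplane. Its volume is thus $o(\ell^{-\nu})$.
Summing over at most $\ell^\nu$ cubes and letting $\ell\to\infty$ proves the
statement.\hfill$\square$

\end{document}
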